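# The Limits of Up to Separation: Write-Once Flags and One Re-entrancy Lock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Up to separation allows an equivalence checker to call a function only once when the function has no free locations. We study how far this extends to functions that share state. In programs that store only ground data, a function whose $k$ free locations (counted over both programs) each change value at most $w$ times needs at most $1+wk$ calls. This bound is optimal. If all shared locations are so bounded, contextual equivalence of recursion-free programs over booleans or linear arithmetic is decidable at all types. Both results tolerate any number of re-entrancy locks that abort when found taken. Our main result is that neither survives one lock whose failure can be handled. Equivalence is $\Pi^0_1$-complete, at a fixed third-order type, for recursion-free boolean programs whose state consists of write-once flags and a single such lock.

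**Keywords:** Contextual equivalence · up-to techniques · re-entrancy · undecidability · operational game semantics.

## 1 Introduction

Two expressions are contextually equivalent when no program context can tell them apart. In a higher-order language with state, the context may store each function it receives and call it any number of times, including from inside callbacks. A bounded checker proves an equivalence only if it has a reason to stop making such calls.

Koutavas, Lin and Tzevelekos [13] supply such reasons in the form of up-to techniques, realised in the tool Hobbit. The most effective one in their experiments is *up to separation*. It explores functions over disjoint parts of the store independently, so that a function without free locations is called once. A second technique, *up to re-entry*, prunes nested calls to functions that leave the store unchanged.

It is natural to hope that these techniques degrade gracefully, with a little shared state costing only a few more calls. We show that this holds for state that changes a bounded number of times, and fails for a very weak form of state that can be reset. Our results concern programs that store only ground data, tested by arbitrary contexts of the language of [13].

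- **An optimal call bound (Sec. 4).** If the two versions of a function have $k$ free locations in total, each changing value at most $w$ times, then $1+wk$ calls suffice. When all shared locations are of this kind, equivalence of recursion-free programs over booleans or linear arithmetic is decidable at all types. Locks that abort when found taken count as changing once, however often they are used.
- **A lower bound from one lock (Sec. 5).** Add to write-once flags a single lock that has a handler for the case where it is taken. It is then undecidable whether a recursion-free boolean program is equivalent to `fun f -> ⊥`. There is no computable bound on calls or on re-entry depth for these programs, and no sound, effective collection of up-to techniques and annotations is complete for them.

The difficulty in the lower bound is that a lock is a poor means of communication. It holds one bit, every call restores it, and its holder cannot learn who has seen it. Our construction sends the control state of a counter machine through the lock by using the bracketing of calls and returns.

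*Related work.* The closest decidability results are those of Jaber [11], for finite data without allocation inside functions, and of Koutavas et al. [14], for programs whose configurations are bounded apart from the stack. The closest undecidability results are those of Murawski [19] and Cotton-Barratt et al. [6], for programs that update ground references freely. We compare with these in Sec. 6.

Several of our ingredients have precedents. Keeping only the processes responsible for first writes is an idea from parameterised verification [9]. Our encoding of counters by nested objects follows undecidability proofs for nested data [3,7]. Using pending calls to force final checks is familiar from game-semantic reductions [19]. Threads are known to be able to synchronise through several non-nested locks [12], whereas we have one lock and one stack. Locks around callbacks are a standard equivalence example [1].

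## 2 High-Level Intuitions

As in [13], we call the program *proponent* and its context *opponent*.

**Example 1.** The following expressions issue single-use tickets, all of which can be revoked at once.

```
M = ref r = false in
    (fun () -> r := true,
     fun () -> ref u = false in
       fun () -> if !r || !u then false else (u := true; true))

N = ref r = false in
    (fun () -> r := true,
     fun () -> ref u = false in
       fun () -> let y = not (!r || !u) in u := true; y)
```

Opponent can collect unboundedly many tickets, each with its own location. All of them mention `r`, so separation cannot detach one from the others.

Suppose, however, that some interaction distinguishes M from N. A call is relevant only if it leads to the disagreement or to a change in a location shared with other calls. Every other call can be deleted, together with all uses of the functions it produced. Each location here changes at most once. It is therefore enough to try three calls to each outer function and five calls to each ticket.

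**Example 2.** Now let functions share a lock, and call a period during which it is held a *tick*. A receiver can insist on seeing at least $p$ ticks. It cannot insist on seeing at most $p$, because opponent may hide ticks from it.

To transmit $q\in\{1,2,3\}$, a sender provides two single-use functions. One permits $q$ ticks while it is running, and the other permits $7-q$. A receiver expecting $p$ makes two consecutive callbacks, demanding $p$ ticks in the first and $7-p$ in the second.

A call that starts inside a callback must end inside it. Hence, if the sender's functions have not started yet and there is no other source of ticks, each callback gets exactly one of them. This forces $p\le q$ and $7-p\le 7-q$, so $p=q$. In Sec. 5 we arrange these conditions for an unbounded chain of senders and receivers.

## 3 Language and Semantics

We use the language $\lambda^{\mathrm{imp}}$ of [13]. It is a simply typed call-by-value lambda calculus with `unit`, `bool`, `int`, tuples, recursive functions and local references (`ref l = v in e`, `!l`, `l := e`). Locations are not values. We write $\mathrm{fl}(v)$ for the locations free in $v$, and $\equiv$ for contextual equivalence.

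An expression is *ground-store* if the types of its references contain no arrows. It is *recursion-free* if it uses no recursion apart from a divergent constant $\bot$. It is *boolean* if it does not use `int`. These restrictions never apply to contexts.

A configuration of the labelled transition system (LTS) of [13] has an indexed environment $\Gamma$ of functions, a stack of evaluation contexts and a store. Proponent configurations also have an expression, which reduces by $\tau$-steps. Opponent's functions are represented by abstract names $\alpha$. There are four kinds of *move*:

- A *proponent call* from $E[\alpha\,v]$ pushes $E$ and passes $v$ to $\alpha$.
- A *proponent return* from a value $v$ passes $v$ back.
- An *opponent call* applies some $\Gamma(i)$ to a value built from constants and fresh abstract names.
- An *opponent return* pops a context and fills it with such a value.

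A proponent move shows the constants in $v$. It replaces each function in $v$ by a fresh index, under which that function is added to $\Gamma$. We say the function is *disclosed*. We omit the auxiliary sink configuration of [13].

A *run* is a sequence of transitions from the initial configuration of a closed expression, and its *trace* is its sequence of moves. Both are *complete* if the run ends in an opponent configuration with an empty stack. Completeness, and the moves available to opponent, depend only on the trace and the type of the expression. Proponent is deterministic up to the choice of fresh names.

**Theorem 3 (Full abstraction [13,16]).** *Closed expressions of the same type are contextually equivalent iff they have the same complete traces.*

A *witness* for $M,N$ is a complete trace of exactly one of them.

**Definition 4 (Activations).** The evaluation of the initial expression is the *root activation*. Each opponent call starts a new activation, which finishes at the matching return. An activation owns its opening call, its $\tau$-steps, its proponent moves and the opponent returns that resume it. The *parent* of a call to index $i$ is the activation that disclosed $i$.

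Activations thus form a tree, which is determined by the trace. The *span* of an execution of an expression is the interval from its start to its end, including time spent in callbacks. The stack discipline gives the following property.

> **(B)** Whenever an activation is running, the other unfinished activations are exactly those that were unfinished when it was called. In particular, an activation that starts within a span finishes within it.

**Definition 5 (Flags and Locks).** A boolean reference initialised to `false` is a *flag* if it is only ever assigned the constant `true`. It is a *lock* if it is used only through the construct

```
guard_l(e1, e2) = if !l then e2
                  else (l := true; let y = e1 in l := false; y)
```

A lock is *aborting* if the handler `e2` is $\bot$ in all its guards.

## 4 A Call Bound for Shared State

**Definition 6 (Bounded State).** Let $w\ge1$. A reference declaration is *$w$-bounded* if it is an aborting lock, or if in every run each location it allocates changes value at most $w$ times. Its locations are then also called $w$-bounded. A ground-store expression is *$w$-bounded* if, in every run, all locations free in disclosed functions are $w$-bounded.

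For instance, an expression whose references are all flags or aborting locks is 1-bounded.

Given a witness for $M,N$, the *locations of index $i$* are the disjoint union of the free locations of the functions that $M$ and $N$ disclose at $i$ along the witness. An expression that does not follow the witness that far contributes none. We write $k(i)$ for their number.

**Theorem 7 (Call Bound).** *Inequivalent ground-store expressions of the same type have a witness in which every index $i$ whose locations are all $w$-bounded is called at most $1+w\,k(i)$ times* (proof in Appendix A).

The theorem allows recursion and does not limit updates to other locations. The case $k(i)=0$ is the call-once principle of [13], for ground store.

**Example 8.** The bound is attained for all $w\ge1$ and $k\ge0$.

```
M = ref x1 = 0 in ... ref xk = 0 in
    fun () -> if !x1 < w then x1 := !x1 + 1 else ...
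              if !xk < w then xk := !xk + 1 else ⊥

N = fun () -> ()
```

These expressions agree on the first $wk$ calls and disagree on the next.

Without recursion the activation tree also has bounded depth, so bounded checking becomes a decision procedure.

**Theorem 9 (Decidability).** *Given $w$ and recursion-free $w$-bounded expressions $M,N$ of the same type, one can compute a number $L$ such that, if $M\not\equiv N$, they have a witness of length at most $L$. Their equivalence is decidable provided the primitive operations are total and satisfiability of quantifier-free formulas over them is decidable* (proof in Appendix B).

This covers booleans and linear integer arithmetic. It applies to Ex. 1, and to the deferred divergence example of Bohr and Birkedal [4] as presented in [13].

## 5 Undecidability with One Lock

**Theorem 10 (One Lock).** *Consider closed, recursion-free, boolean expressions $M$ of type*

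$$((\mathsf{unit}\to\mathsf{unit})\to\mathsf{unit})\to\mathsf{unit}$$

*that allocate one lock and otherwise only flags. Deciding whether $M\equiv$ `fun f -> ⊥` is $\Pi^0_1$-complete.*

We give the construction here. All proofs for this section are in Appendix C.

**Machines.** A *machine* $\mathcal A$ has states $1,\dots,n$, an initial state $q_0$, a final state $q_f$ and transitions $(p,\mathit{op},q)$. The operations are $\mathsf{inc}_c$, $\mathsf{dec}_c$, $\mathsf{open}_c$ and $\mathsf{close}_c$, for counters $c\in\{1,2\}$. We require that along every path from $q_0$ to $q_f$, the operations on each counter $c$ spell a word in

$$(\mathsf{open}_c\ \{\mathsf{inc}_c,\mathsf{dec}_c\}^*\ \mathsf{close}_c)^*. \tag{1}$$

Such a path is *accepting* if, starting from zero, no counter becomes negative and counter $c$ is zero at every $\mathsf{close}_c$.

A two-counter Minsky machine [18] is put in this form as follows. Begin by opening both counters. Replace each zero branch by $\mathsf{close}_c\,\mathsf{open}_c$. At the halting state, allow arbitrary decrements and then close both counters. Existence of an accepting path is therefore $\Sigma^0_1$-hard.

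**Obligations.** The definitions below are macros, with bound names chosen fresh. They mention the argument `f`, the lock `b` and a flag `go`. Semicolons bind more tightly than commas.

```
assume e       = if e then () else ⊥
set x          = assume (not !x); x := true
yield          = f (fun () -> ())
any(e1,...,ek) = f (fun () -> e1); ...; f (fun () -> ek)
all(e1,...,ek) = ref u1 = false in ... ref uk = false in
                 any(set u1; e1, ..., set uk; ek);
                 assume (!u1 && ... && !uk)
```

Thus `any` lets opponent run its arguments as often as it likes. In a complete run, `all` obliges opponent to run each argument exactly once.

**The Channel.** For a state $q$ let $q'=2n+1-q$, so that $q\le n<q'$. Below, $\delta$ is a transition $(p,\mathit{op},q)$.

```
tick      = guard_b(yield, ⊥)
free      = guard_b((), ⊥)
held      = guard_b(⊥, ())

offer(a)  = all(tick, ..., tick)                  (a copies of tick)
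need(a)   = all(free; all(held); ...; all(held))  (a copies of all(held))

recv(p,e) = assume (not !go); yield; assume !go;
            need(p); need(p'); e

step(δ,e) = ref d = false in
            all(recv(p, e; d := true),
                assume !d; offer(q),
                assume !d; offer(q'))
```

Only `held` has a handler other than $\bot$. The first line of `recv` makes opponent put every receiver on the stack before `go` is set. The receivers then run one at a time as the stack unwinds, and no offer can be pending beneath them. We call `e` the *action* of `step(δ,e)`.

**The Counters.** An *epoch* pairs an opening transition of a counter with a closing one. A *token* belongs to an epoch and pairs an increment of that counter with a decrement.

```
token(γ1,γ2) = ref x = false in
               all(step(γ1, assume !y; x := true),
                   step(γ2, assume (!x && not !z)))

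epoch(δ1,δ2) = ref y = false in ref z = false in
               any(token(γ1,γ2), ...);
               all(step(δ1, y := true),
                   step(δ2, assume !y; z := true))

M_A = ref b = false in ref go = false in
      fun f -> any(epoch(δ1,δ2), ...);
               all(set go,
                   assume !go; offer(q0),
                   assume !go; offer(q0'),
                   recv(qf, ()))
```

In $M_{\mathcal A}$, the list ranges over all pairs of an $\mathsf{open}_c$ and a $\mathsf{close}_c$ transition, for both counters. In an epoch for $c$, it ranges over all pairs of an $\mathsf{inc}_c$ and a $\mathsf{dec}_c$ transition. The flags `y` and `z` in a token are those of its epoch. Every reference other than `b` is a flag.

**Lemma 11 (Channel).** *Take a complete run of $M_{\mathcal A}$ that contains an opponent call. List the executions of `step` in the order in which their actions run. Their transitions form a path from $q_0$ to $q_f$.*

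**Lemma 12 (Reduction).** *$M_{\mathcal A}\not\equiv$ `fun f -> ⊥` iff $\mathcal A$ has an accepting path.*

**Consequences.** The *re-entry depth* of an index in a trace is the largest number of calls to it that are unfinished at the same time.

**Corollary 13.** *For the pairs consisting of $M_{\mathcal A}$ and `fun f -> ⊥`:*

1. *No computable function of $\mathcal A$ bounds the re-entry depth, and hence the number of calls, that a witness needs. This holds even if only indices with $k(i)\le4$ are counted.*
2. *Every sound proof system with a recursively enumerable set of theorems misses infinitely many of the true equivalences.*

By comparison, Thm. 7 allows five calls to an index with four flags or aborting locks. Item 2 applies to any sound, effective extension of Hobbit by up-to techniques or checkable annotations.

The results also classify the finite transition systems by which shared state is often described [8]. Let $G$ be a finite directed graph without self-loops, with all vertices reachable from an initial one. A *$G$-reference* stores a vertex, coded by booleans, and starts at the initial vertex. It may be read freely. Each assignment to it first checks that it follows an edge, and diverges otherwise.

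**Corollary 14.** *Equivalence of recursion-free boolean expressions whose references are flags and $G$-references is decidable iff $G$ is acyclic. If $G$ has a cycle, one $G$-reference suffices for undecidability.*

## 6 Comparison with Existing Results

SyTeCi [11] decides equivalence at all types for recursion-free programs over finite data that do not allocate inside functions. Pushdown normal-form bisimulation [14] decides it when configurations are bounded apart from their stacks. Ex. 1 lies outside both classes. Thm. 9 allows unbounded environments, heaps and integers, but restricts updates, so it is incomparable with these results.

Thm. 10 shows that the two kinds of result cannot be merged. A global lock is a very small instance of the state allowed in [11,14], and flags are the smallest instance of the state allowed in Thm. 9.

Algorithmic game semantics classifies equivalence in finitary ML with ground store by type [6,10,19]. Undecidability at our type is known there [6], for ground-store contexts and with no restriction on updates. What Thm. 10 adds, for the contexts of [13], is that all locations but one can be write-once, and the remaining one a lock. By Thm. 9, that lock can be neither removed nor made aborting. Kobayashi's undecidability proof for boolean references [15] uses recursion, which we exclude.

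Bunting and Murawski [5] decide equivalence of finitary recursion-free programs with first-order references when contexts also have continuations. Baldacchino and Murawski [2] study loops in that setting. Those contexts need not respect property (B), on which our lower bound depends, and they induce a finer equivalence.

## 7 Conclusion

For ground-store programs, the call-once principle extends to shared state at a cost of one call per possible change of value. For recursion-free programs with bounded shared state and decidable arithmetic, this gives bounded checking a computable point at which to stop. With flags and one lock that can be tested without aborting, no such point exists.

We have not implemented the call bound, and we have made no attempt to optimise the length $L$ in Thm. 9. Our lower bound uses a third-order type and unboundedly many flags. We leave open which second-order types admit it.

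## A Proof of Thm. 7

We count an activation among its own ancestors.

**Lemma 15 (Locality).** *In a run of a ground-store expression, let $l$ be free in the expression of an activation $a$. Then $l$ was allocated by an ancestor $a_0$ of $a$. Moreover, if an ancestor of $a$ strictly below $a_0$ is a call to index $i$, then $l\in\mathrm{fl}(\Gamma(i))$.*

*Proof.* The root starts with no free locations, and a call to $i$ starts with at most $\mathrm{fl}(\Gamma(i))$. Opponent's values and stored values contain no locations, so an activation gains a location only by allocating it. A disclosed function is a subterm of the expression of the activation that discloses it. The claim follows by induction on the depth of $a$. ∎

*The two runs.* By Thm. 3 and symmetry, let $t$ be a complete trace of $M$ that is not a trace of $N$. Write $t=t_0\,\eta\,t_1$, where $t_0$ is the longest prefix that is a trace of $N$. Then $\eta$ is a proponent move. Let $a^*$ be its owner.

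Let $\rho_1$ be a run of $M$ on $t$. Let $\rho_2$ be a run of $N$ on $t_0$, extended by a maximal sequence of $\tau$-steps. This last sequence belongs to $a^*$. Either it is infinite, or it ends in an expression that cannot play $\eta$. We identify the activations of the two runs along $t_0$ and regard their locations as distinct.

*Critical writes.* A write to a location other than an aborting lock is *critical* if it changes the value. For an aborting lock, an acquisition is *critical* if some guard finds the lock taken before the corresponding release. That guard diverges, so this happens at most once in a run. Every $w$-bounded location therefore has at most $w$ critical writes.

*Kept activations.* We keep the root. We keep a call $a$ to index $i$ if its parent is kept and the subtree of $a$ contains either

- the activation $a^*$, or
- the owner of a critical write, in $\rho_1$ or $\rho_2$, to a location of $i$.

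Distinct calls to $i$ have disjoint subtrees. Hence, if the locations of $i$ are $w$-bounded, at most $1+w\,k(i)$ calls to $i$ are kept. The activation $a^*$ is kept. We also have the following.

> **(∗)** If $l$ is allocated by a kept activation $a_0$, then every critical write to $l$ has a kept owner.

Indeed, by Lem. 15 the owner $a$ is a descendant of $a_0$, and $l$ is a location of each index called on the path from $a_0$ (exclusive) to $a$. Going down this path, each activation is kept in turn.

*Deletion.* Delete from both runs all transitions owned by activations that are not kept. We show that the results are again runs. The proof is by induction along each original run, with the following invariant.

1. The environment and stack are the original ones, restricted to the entries created by kept activations.
2. A running kept activation has its original expression. At all other times the reduced run is in an opponent configuration.
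3. The store consists of the locations allocated by kept activations. They have their original values, except that an aborting lock is `true` exactly when a kept activation holds it in the original run.

A deleted transition adds or removes only environment entries, stack entries and locations of deleted activations. By (∗), it changes the value of no retained location other than an aborting lock. If it acquires or releases such a lock, then no kept activation holds the lock before or after. So the invariant is preserved.

Now consider a kept transition. Control passes between activations only through opponent configurations, so the reduced configuration has the right polarity.

- An opponent call uses an index disclosed by its parent, which is kept.
- An opponent return uses the top of the original stack. This entry is retained, so it is also the top of the restricted stack.
- Names that were fresh remain fresh.
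- Every accessed location was allocated by an ancestor (Lem. 15), so it is retained.

It remains to check that reads return their original values. By item 3, only reading `true` from an aborting lock is in question. In that case the holder's acquisition is critical. The holder is then kept by (∗), and the reduced run also reads `true`. Thus every kept transition can be replayed, and it preserves the invariant.

The reduced trace $t'$ is a complete trace of $M$, because every kept activation finishes. It has the form $t_0'\,\eta\,t_1'$. After $t_0'$, the expression $N$ repeats the final $\tau$-steps of $\rho_2$, and by determinism it cannot play $\eta$. So $t'$ is a witness. Its indices denote the same functions as in $t$, and it therefore satisfies the bound. ∎

## B Proof of Thm. 9

The *skeleton* of an expression forgets which constant, location or abstract name of a given type occurs at each position. All opponent values of type $T$ have the same skeleton $*_T$. On closed, recursion-free, ground-store skeletons we define a relation $\leadsto$ as follows.

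- Beta reduction and tuple matching take place in evaluation contexts as usual.
- A conditional on $*$ steps to either branch, and `ref l = v in e` steps to `e`, again in evaluation contexts.
- Each of $E[\mathit{op}(\vec v)]$, $E[!l]$, $E[l:=v]$ and $E[\alpha\,v]$ steps to $E[*]$.
- *Descent:* both $v$ and $E[\alpha\,v]$ step to $u\,*$, for each function component $u$ of $v$.

The expression $E[\bot]$ has no successors.

**Lemma 16.** *There is no infinite $\leadsto$-sequence from a well-typed skeleton.*

*Proof.* We use reducibility with evaluation contexts, as in [17]. Let $\mathit{SN}$ be the set of skeletons with no infinite sequence. Define sets $R_T$ of values and $C_T$ of expressions by induction on $T$:

- $R_T=\{*\}$ at base types, and $R$ is componentwise at products.
- $u\in R_{T\to T'}$ iff $u\,v\in C_{T'}$ for all $v\in R_T$.
- $E$ is *$T$-safe* if $E[v]\in\mathit{SN}$ for all $v\in R_T$.
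- $e\in C_T$ iff $E[e]\in\mathit{SN}$ for all $T$-safe $E$.

We first show by induction on types that (a) $*_T\in R_T$ and (b) $R_T\subseteq\mathit{SN}$. Note that (b) makes the empty context safe, and so gives $C_T\subseteq\mathit{SN}$. Base types are immediate. So are products, since the successors of a tuple are those of its components.

At type $T\to T'$, the only successor of $u\in R_{T\to T'}$ is $u\,*_T$, which lies in $C_{T'}\subseteq\mathit{SN}$. This gives (b). For (a), take $v\in R_T$ and a $T'$-safe $E$. The successors of $E[\alpha\,v]$ are $E[*_{T'}]$ and the successors of $v$. All are in $\mathit{SN}$ by the induction hypothesis.

Next, every expression of type $T$, with members of $R$ substituted for its variables, is in $C_T$. This is by induction on typing. The definitions give $R_T\subseteq C_T$. They also give $E[e]\in C_{T'}$ whenever $e\in C_T$ and $E[v]\in C_{T'}$ for all $v\in R_T$. We may thus assume that operands in evaluation position are values in $R$.

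Variables, tuples and applications then follow by definition. For an abstraction, the only successor of $E[(\lambda x.e)\,v]$ is $E[e[v/x]]$, to which the induction hypothesis applies. Conditionals, tuple matching and allocation likewise step only to expressions covered by the induction hypothesis. Operations, reads and writes step to $*$, which is covered by (a). Finally, $\bot$ has no successors. ∎

Consider the tree of all $\leadsto$-sequences from the skeleton of $M$, with a separate descent edge for each function position. It is finitely branching, so by Lem. 16 it is finite and can be computed. Let $H\ge2$ bound its number of nodes, and that of the tree for $N$.

Each activation $a$ in a run determines a path in this tree. Follow the root activation until it discloses the function called by the next ancestor of $a$, take the descent edge, and repeat, finally following $a$ itself. A callback together with its return is a step $E[\alpha\,v]\leadsto E[*]$. Reads are matched because stored values are ground. It follows that:

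- $a$ has depth less than $H$, and makes fewer than $H$ reductions and callbacks before it finishes or reaches $\bot$;
- $a$ discloses fewer than $H$ functions, since each gives a distinct descent edge;
- each of these functions has fewer than $H$ free locations, since each location was allocated on the path.

In the witness of Thm. 7, every activation therefore has at most $c=H(1+2wH)$ children. There are at most $c^H$ activations, so we can take $L=(2H+2)\,c^H$.

Up to renaming, there are finitely many well-typed complete move sequences of length at most $L$ with distinct variables in place of constants. Execute $M$ symbolically along each one, branching at conditionals and stopping at $\bot$. This terminates by Lem. 16. Take the disjunction, over the matching branches, of the path condition together with the equations for proponent's constants. The result is a quantifier-free formula $\varphi_M$ that holds exactly for the instances that are traces of $M$. Define $\varphi_N$ likewise. Then $M\not\equiv N$ iff $\neg(\varphi_M\leftrightarrow\varphi_N)$ is satisfiable for one of these sequences. ∎

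## C Proofs for Sec. 5

### C.1 Proof of Lem. 11

In a complete run no `assume` fails and every activation finishes. Consider an execution of `all`. Its final check forces each of its thunks to be called within its span, and `set` forbids a second call. By (B), each argument thus runs exactly once, in its own activation, inside that span.

In particular, every call of the function returned by $M_{\mathcal A}$ leads to an execution of `set go`. So there is exactly one such call.

We use the following terms. A *receiver* is an activation that runs `recv`. Its *turn* is the part after its `yield`, and its two *windows* are the spans of its two `need`s. An *offer* is an activation that runs `offer`, and a *tick* is one that runs `tick`.

*Claim 1: turns are pairwise disjoint.* Every receiver starts before `go` is set, and its `yield` returns afterwards. Of any two receivers, the later one therefore starts inside the `yield` of the earlier one. By (B), it also finishes there.

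*Claim 2: an offer that overlaps a window lies inside it.* Every offer starts after `go` is set, because the flags `d` are set during turns. At the start of a window its receiver is running. By (B), every unfinished activation then started before `go` was set, so none is an offer. An overlapping offer thus starts in the window, and by (B) it finishes there.

*Claim 3: a window `need(a)` contains at least $a$ ticks.* Let $h$ be the activation that runs the argument of the outer `all` in `need(a)`. An unfinished tick that is not running holds `b`. So when `free` succeeds in $h$, no tick is unfinished. By (B), the same is true whenever $h$ is running.

In each of the $a$ disjoint spans of `all(held)`, the test `held` succeeds, so `b` is taken. Only ticks make a callback while holding `b`. Hence some tick is unfinished at that moment, and it must have started within that span.

*The path.* Number the receivers $1,\dots,m$ in the order of their turns. Give number $j$ to the two offers in the same `step` as receiver $j$, and number $0$ to the two initial offers. We show by induction on $j\ge1$ that offers numbered $j-1$ exist, that they lie in turn $j$, and that their state $q$ equals the state $p$ expected by receiver $j$.

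An offer in a window of turn $j$ has number less than $j$, since the flags enabling the other offers are not yet set. By the induction hypothesis, offers with number less than $j-1$ lie in earlier turns. So only offers numbered $j-1$ are available.

By Claim 3 each window contains a tick. Every tick lies inside its offer, so by Claim 2 each window contains an offer. The two offers numbered $j-1$ therefore exist, and each window contains exactly one of them and overlaps no other.

The second window needs $p'>n\ge q$ ticks, so it contains `offer(q')`, and $p'\le q'$. The first window then contains `offer(q)`, so $p\le q$. Since $p+p'=q+q'$, we get $p=q$.

Finally, the receiver `recv(qf, ())` of $M_{\mathcal A}$ is executed and has no offers. It must be receiver $m$. The transitions of receivers $1,\dots,m-1$ thus form a path from $q_0$ to $q_f$, and their actions run in this order. ∎

### C.2 Proof of Lem. 12

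The complete traces of `fun f -> ⊥` consist of the initial return alone, and these are also complete traces of $M_{\mathcal A}$. By Thm. 3, it suffices to show that $M_{\mathcal A}$ has a complete run containing an opponent call iff $\mathcal A$ has an accepting path.

*From a run to a path.* Take the path of Lem. 11. Each of its steps belongs to an epoch or a token, and each epoch or token contributes exactly its two steps. The flags `x`, `y` and `z` force every epoch to open before it closes. For every token they force the order

$$\text{opening of its epoch}<\text{increment}<\text{decrement}<\text{closing of its epoch}.$$

After any prefix of the path, the value of counter $c$ is thus the number of its tokens that have been incremented but not yet decremented. This is never negative.

By (1), just after a $\mathsf{close}_c$ there have been equally many openings and closings of $c$. So every opened epoch of $c$ is closed, and every incremented token of $c$ has been decremented. The counter is zero, and the path is accepting.

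*From a path to a run.* Let $\delta_1\cdots\delta_{m-1}$ be accepting. Pair each $\mathsf{open}_c$ with the next $\mathsf{close}_c$. Between them, counter $c$ goes from zero to zero without becoming negative. We can therefore pair each of its increments with a distinct later decrement in that interval, using all the decrements.

Say that opponent *enters* an `all` when it returns immediately from each of its calls to `f` except the last, which it leaves pending. It then knows all the thunks of that `all`. Opponent plays as follows.

1. It calls the main function, returns from the calls in `any`, and enters the `all`.
2. For each opening and closing pair, it calls the corresponding epoch thunk in the same way. For each increment and decrement pair, it calls the corresponding token thunk of the enclosing epoch and enters its `all`.
3. It calls every `step` thunk so obtained and enters its `all`.
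4. Let receiver $j$ be that of $\delta_j$, and receiver $m$ the final one. Opponent calls the receivers in the order $m,\dots,1$, leaving each `yield` pending. It then calls the thunk `set go`.
5. For $j=1,\dots,m$, it returns from the `yield` of receiver $j$, which is on top of the stack, and serves the two windows.

To serve a window `need(a)` of receiver $j$, opponent uses the offer of size $a$ numbered $j-1$. This offer exists because the transitions form a path, and its enabling flag is already set. Opponent calls it, enters its `all`, and then calls the thunk of `need(a)`. The test `free` succeeds.

At each `all(held)`, opponent calls an unused tick and runs the `held` thunk inside that tick's `yield`. It returns from the `yield`, and then from the call made by `all(held)`. After $a$ rounds the thunk of `need(a)` finishes and all $a$ ticks have been used. Opponent returns from the pending call of the offer, and then from that of `need(a)`.

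After both windows, the action of the step succeeds, by our choice of pairs. Once receiver $m$ has finished, every pending call is the last call of an `all` whose thunks have all been called. Opponent returns from each of these, which completes the run. ∎

### C.3 Proofs of Thm. 10 and its Corollaries

*Thm. 10.* The expression $M_{\mathcal A}$ is computable from $\mathcal A$ and has the required form, so Lem. 12 gives hardness. For membership, Lem. 16 shows that proponent always reaches a move or $\bot$ in finitely many steps. It is therefore decidable whether a given sequence is a witness, and inequivalence is recursively enumerable. ∎

*Cor. 13.* In a witness, the span of every epoch or token activation contains a receiver. All these activations are therefore unfinished when `go` is set. So the re-entry depth of an epoch or token index equals its number of calls. The locations of such an index are among `b`, `go`, `y` and `z`.

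Suppose these depths are at most $r$, and $\mathcal A$ has $s$ transitions. Then there are at most $s^2r$ epochs and $s^4r^2$ tokens. By C.2, there is an accepting path of length at most $2(s^2r+s^4r^2)$. A computable $r$ would thus decide the halting problem, which proves item 1.

For item 2, a system that missed only finitely many of the equivalences would make the set of machines without an accepting path recursively enumerable. ∎

*Cor. 14.* If $G$ is acyclic with $w$ vertices, the expressions are $w$-bounded and Thm. 9 applies.

Otherwise, take an edge $u\to v$ on a cycle. Replace `b` in $M_{\mathcal A}$ by a $G$-reference, and move it to $u$ immediately after allocation. Test the lock by comparing with $v$, acquire it by moving to $v$, and release it by following the rest of the cycle back to $u$. These operations involve no moves, so the traces are unchanged and Lem. 12 applies. ∎
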